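# Three Quarters of the Gain: The Exact Attainable Balance Between Initial Model Success and Rapid Personalization in Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A shared model in federated learning should perform well both before and after users fine-tune it. Within-round learning rate decay (FedDecay) was proposed to balance these goals, on the basis of a Taylor approximation. This work determines exactly which balances can be guaranteed efficiently for smooth convex losses with arbitrary heterogeneity. Against any competing model, one can match its loss before fine-tuning and retain a fraction

$$c_K=K+1-\sqrt{K^2+(K+1)/2}\;\longrightarrow\;3/4$$

of what it gains from $K$ fine-tuning steps. Guaranteeing a larger fraction is NP-hard and requires exponentially many queries, even with two users. The optimum is attained by explicit, growing within-round weights on ordinary local gradients. In contrast, every fixed schedule of stable learning rates can be limited to an $O(K^{-1/2})$ fraction. More generally, for every target loss curve we give a formula for the best curve that can be guaranteed. One model attains it at all steps simultaneously, and no efficient algorithm improves it at any step.

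## 1 Introduction

Federated Learning (FL) trains one shared model on data held by many users (McMahan et al., 2017). Some users deploy this model as it is, while others first fine-tune it. The first group needs a small loss at the shared model, called *initial model success*. The second needs a small loss after a few gradient steps, called *rapid personalization*.

The paper *Balancing Model Performance and Rapid Personalization in Federated Learning with Learning Rate Scheduling* proposes FedDecay, which trades off these goals by decaying the learning rate inside each round. Its Taylor analysis shows that decay changes the relative weight of two terms in the update. Its convergence theorem, however, concerns only initial model success. This leaves the motivating question open: how close can a within-round schedule, or any other method, come to the best balance?

We answer this question exactly for smooth convex losses. Our guarantees compare true losses after fine-tuning, which are nonconvex functions of the shared model, and they assume no similarity between users. We find that three quarters of the personalization gain can be secured at no cost in initial model success, and that no more can be guaranteed. Reweighting the local gradients is enough to reach this limit. Tuning a fixed decay schedule is not.

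Section 2 reviews earlier work. Section 3 introduces the method and its guarantees. Section 4 states the matching lower bounds and the limitation of fixed schedules. All proofs are in Appendix A.

## 2 Related Work

Jiang et al. (2019) argued that FL should pursue a good initial model and good personalized models together. FedDecay approaches this through the Taylor analysis of Reptile and FOMAML by Nichol et al. (2018). Charles & Konečný (2021) study general weighted sums of local gradients and identify the surrogate they minimize on quadratics, leaving accuracy after adaptation to future work. Beyond quadratics, such updates need not be gradients of any function (Charles & Rush, 2022). Wang (2026) determines a different frontier, between bias and conditioning.

Existing guarantees for the loss after fine-tuning give stationary points (Fallah et al., 2020), or global optimality when one small step preserves convexity (Finn et al., 2019). Other work optimizes a convex substitute, either a regret bound (Khodak et al., 2019) or a Moreau envelope (Dinh et al., 2020; Mishchenko et al., 2023). Paik et al. (2026) also bound gradient descent by such envelopes. We use envelopes only in the analysis, and compare them sharply with the true fine-tuning curve in both directions. Sharma (2026) proves that tuning the step size of gradient descent can be NP-hard. We know of no earlier tight guarantee for the two objectives jointly.

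Several of our tools are borrowed. The weights in Equation 3 are, up to scale, the dual multipliers in the tight analysis of gradient descent by Drori & Teboulle (2014). We turn them into an update and prove an inequality between two different starting points. Switching between objective and constraint steps is due to Polyak (1967). Hiding a random direction is a classical lower-bound technique (Nemirovski & Yudin, 1983), and our radial term is related to the wall function of Bubeck et al. (2019).

## 3 Methodology

There are $M$ users with losses $F_1,\dots,F_M$ on a Euclidean space, and a fine-tuning rate $\eta>0$.

**Assumption 1** (Convexity). *Each $F_i$ is convex and bounded below.*

**Assumption 2** (Lipschitz Continuous Gradients). *Each $\nabla F_i$ is $1/\eta$-Lipschitz.*

### 3.1 Global and Local Updates

From a shared model $\theta$, user $i$ computes

$$\theta_i^{(0)}=\theta,\qquad g_i^{(j)}=\nabla F_i(\theta_i^{(j)}),\qquad \theta_i^{(j+1)}=\theta_i^{(j)}-\eta g_i^{(j)}.$$

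The **fine-tuning curve** of $\theta$ is

$$P_k(\theta)=\frac1M\sum_{i=1}^M F_i(\theta_i^{(k)}),\qquad k=0,1,2,\dots \tag{1}$$

With $K\ge1$ fine-tuning steps, the two objectives are $F_{IMS}=P_0$ and $F_{RP}=P_K$. Their difference $\operatorname{Gain}(\theta)=F_{IMS}(\theta)-F_{RP}(\theta)$ is nonnegative.

### 3.2 FedGrow: Local Updates With Growing Weights

**Within-Round Weights.** Training starts at $\theta^{(0)}$ and lasts $N$ rounds. In each round the server picks a *horizon* $k\ge0$ and updates

$$\theta\leftarrow\theta-\frac{\eta}{2\sqrt N}\cdot\frac1M\sum_{i=1}^M\sum_{j=0}^k\beta_{k,j}\,g_i^{(j)}, \tag{2}$$

where

$$\beta_{k,j}=\frac{(2k+1)^2}{(2k+1-j)(2k-j)}\quad(j<k),\qquad \beta_{k,k}=\frac{2k+1}{k+1}. \tag{3}$$

We call this method **FedGrow**. Horizon $0$ is a FedSGD step. For large $k$, the weights rise from about $1$ to about $4$, with a final weight of about $2$. Each user keeps one running sum and uploads one vector, together with loss values. No Hessians or proximal subproblems are needed.

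For a competing model $z$, the error after $N$ rounds will be

$$\varepsilon_N(z)=\frac{G(z)+\|\theta^{(0)}-z\|^2/\eta}{\sqrt N},\qquad G(z)=F_{IMS}(z)-\frac1M\sum_i\inf F_i .$$

It has no dependence on the dimension or on $K$.

**Balancing Initial Model Success and Rapid Personalization.** Choose a budget $B$ for the initial loss and a tolerance $\varepsilon$. Use horizon $0$ when $F_{IMS}(\theta)>B+\varepsilon$, and horizon $K$ otherwise. Among the models at which horizon $K$ was used, return one with the least $F_{RP}$.

**Theorem 1** (Three Quarters of the Gain). *Let Assumptions 1 and 2 hold. For every $z$ with $F_{IMS}(z)\le B$ and $\varepsilon_N(z)\le\varepsilon$, this rule returns a model with*

$$F_{IMS}(\theta)\le B+\varepsilon,\qquad F_{RP}(\theta)\le F_{IMS}(z)-c_K\operatorname{Gain}(z)+\varepsilon, \tag{4}$$

*where $c_K=K+1-\sqrt{K^2+(K+1)/2}$. If all weights in Equation 2 are replaced by $1$, the same holds with $\frac12-\frac1{4K}$ in place of $c_K$.*

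For example, $c_1\approx0.586$, $c_3\approx0.683$ and $c_{10}\approx0.729$. The competitor may be any Pareto optimal model, so varying $B$ approximates the entire Pareto frontier. Table 1 places this guarantee beside the results of Section 4.

| Method | Any fixed FedDecay schedule | Switching FedSGD and FedAvg | **FedGrow** | Any efficient algorithm |
|---|---|---|---|---|
| Fraction | $O(K^{-1/2})$ | $\ge\frac12-\frac1{4K}$ | $c_K$ | $\le c_K$ |
| Limit as $K\to\infty$ | $0$ | $\ge 1/2$ | $3/4$ | $\le3/4$ |

Table 1: Worst-case fraction of a competitor's gain that is retained while matching its initial model success.

**The Entire Fine-Tuning Curve.** Users may fine-tune for different numbers of steps, so we next control all horizons together. For a probability vector $\pi=(\pi_0,\dots,\pi_K)$, let $p_j=\pi_0+\dots+\pi_{j-1}+\pi_j/2$ and

$$\kappa(\pi)=\sum_{j=0}^K j\pi_j+\sum_{j=0}^K\frac{(1-2p_j)_+^2}{4p_j}. \tag{5}$$

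Here $t_+=\max\{t,0\}$, and $\kappa(\pi)=\infty$ if $\pi_0=0$. For a target curve $\ell\in\mathbb R^{K+1}$, define

$$\hat\ell_k=\min\Big\{\sum_{j=0}^K\pi_j\ell_j:\ \kappa(\pi)\le k\Big\}. \tag{6}$$

The feasible set is compact and contains the point mass at $0$. In particular, $\hat\ell_0=\ell_0$.

Fix any largest horizon $K'$. In each round, use a horizon $k\le K'$ maximizing $P_k(\theta)-\hat\ell_k$. Return the visited model for which this maximum is smallest.

**Theorem 2** (Attainable Curves). *Let Assumptions 1 and 2 hold, and suppose some $z$ has $P_j(z)\le\ell_j$ for $0\le j\le K$. Then the returned model satisfies*

$$P_k(\theta)\le\hat\ell_k+\varepsilon_N(z)\qquad\text{for all }0\le k\le K'.$$

For the two-objective target $\ell=(B,\dots,B,B')$ with $B'\le B$, Appendix A.3 shows that for every $k\ge K$,

$$\hat\ell_k=B'+\gamma_k(B-B'),\qquad \gamma_k=\sqrt{k^2+\tfrac{K+1}2}-k\le\frac{K+1}{4k}. \tag{7}$$

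Thus $c_K=1-\gamma_K$, and additional fine-tuning recovers the missing gain at rate $1/k$.

## 4 Optimality Results

### 4.1 Limits for Every Efficient Algorithm

A *local query* at $\theta$ reveals all user losses on an arbitrarily small neighborhood of $\theta$. It therefore gives values, gradients and any higher derivatives that exist. Queries may be adaptive and arbitrarily far away, which covers MAML and proximal methods with iterative inner solvers. We normalize $\eta=1$ in this section.

**Theorem 3** (Exact Optimality). *Fix $K\ge1$, $\ell\in\mathbb R^{K+1}$, an integer $k\ge0$ and $t<\hat\ell_k$. The following hold for two users satisfying Assumptions 1 and 2.*

*(a) There is a constant $\Gamma$ such that, for every $d$ and every randomized algorithm making at most $Q$ local queries, some instance in dimension $d+1$ has both of these properties:*

- *Some $z$ with $G(z)+\|z\|^2\le\Gamma$ has $P_j(z)\le\ell_j$ for all $j\le K$.*
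- *The output has $P_k(\theta)>t$ with probability at least $1-(Q+1)e^{-d/8}$.*

*(b) For explicit losses whose values and gradients are computable in polynomial time, it is NP-hard to distinguish instances where some $z$ has $P_j(z)\le\ell_j$ for all $j\le K$ from instances where $P_k(\theta)>t$ for every $\theta$.*

On the instances in (a), FedGrow started at the origin reaches $\hat\ell_k+\varepsilon$ in a number of rounds independent of $d$. Reaching $\hat\ell_k-\varepsilon$ takes $e^{\Omega(d)}$ queries, even if every other horizon is sacrificed.

Taking $\ell=(1,\dots,1,0)$ and $k=K$ gives $\hat\ell_K=1-c_K$. Hence **$c_K$ in Theorem 1 cannot be increased for any $K$**, even if the budget on $F_{IMS}(\theta)$ is dropped. Equation 4 is unaffected by adding a constant to the losses and the budget, so this conclusion also holds for nonnegative losses.

The FedDecay experiments suggest that attention to initial model success helps personalization. Equation 7 gives a computational counterpart. For fixed $B'$, we have $\hat\ell_k\to\infty$ as $B\to\infty$. The existence of a model that fine-tunes well yields no efficient guarantee unless its initial loss is also controlled.

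### 4.2 Limits for Fixed Learning Rate Schedules

A *fixed schedule* is any finite list of local learning rates in $[0,1]$, not all zero. It is used in every round and followed by model averaging. This includes FedSGD, FedAvg, and exponential or linear FedDecay, with any number of local steps.

**Theorem 4** (Fixed Schedules Miss the Frontier). *For each $K>16$, there are two nonnegative losses on $\mathbb R^3$ satisfying Assumptions 1 and 2, and a model $z$ with*

$$F_{IMS}(z)=K/2+2\sqrt K,\qquad \operatorname{Gain}(z)\ge(K-1)/4,$$

*such that the following holds for every fixed schedule. Each fixed point of training, and each iterate started from the origin, satisfies*

$$F_{IMS}(\theta)\ge K\qquad\text{or}\qquad F_{RP}(\theta)\ge F_{IMS}(z)-4\sqrt K-2 .$$

The same instance defeats all schedules, so tuning and early stopping do not help. Minimizers of $F_{IMS}$ are fixed points of FedSGD and are covered too. By Theorem 1, switching between the two extremes of FedDecay, with a damped server step, already restores a constant fraction.

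## 5 Concluding Remarks

**Limitations.** Our results assume convex losses, exact local gradients and full participation. The lower bounds are worst-case statements over the class in Assumption 2. Better guarantees may hold for special losses, in low dimension, or when the fine-tuning rate is far below the inverse smoothness constant. We do not determine the best fraction for adaptively chosen decaying weights, or the optimal dependence on $N$. We report no experiments.

**Conclusion.** Equation 6 gives the exact fine-tuning curve that efficient federated training can guarantee. For initial model success and rapid personalization, it amounts to matching the first and retaining, in the limit, three quarters of the gain from the second. Within-round weighting of local gradients attains this limit.

## References

- *Balancing Model Performance and Rapid Personalization in Federated Learning with Learning Rate Scheduling.* Manuscript introducing FedDecay.
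- Bubeck, Jiang, Lee, Li, Sidford. Complexity of highly parallel non-smooth convex optimization. NeurIPS, 2019.
- Charles, Konečný. Convergence and accuracy trade-offs in federated learning and meta-learning. AISTATS, 2021.
- Charles, Rush. Iterated vector fields and conservatism, with applications to federated learning. ALT, 2022.
- Dinh, Tran, Nguyen. Personalized federated learning with Moreau envelopes. NeurIPS, 2020.
- Drori, Teboulle. Performance of first-order methods for smooth convex minimization: a novel approach. Mathematical Programming, 2014.
- Fallah, Mokhtari, Ozdaglar. Personalized federated learning: a meta-learning approach. arXiv:2002.07948, 2020.
- Finn, Rajeswaran, Kakade, Levine. Online meta-learning. ICML, 2019.
- Garey, Johnson, Stockmeyer. Some simplified NP-complete graph problems. Theoretical Computer Science, 1976.
- Jiang, Konečný, Rush, Kannan. Improving federated learning personalization via model agnostic meta learning. arXiv:1909.12488, 2019.
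- Khodak, Balcan, Talwalkar. Adaptive gradient-based meta-learning methods. NeurIPS, 2019.
- Kozlov, Tarasov, Khachiyan. Polynomial solvability of convex quadratic programming. Soviet Mathematics Doklady, 1979.
- McMahan, Moore, Ramage, Hampson, Agüera y Arcas. Communication-efficient learning of deep networks from decentralized data. AISTATS, 2017.
- Mishchenko, Hanzely, Richtárik. Convergence of first-order algorithms for meta-learning with Moreau envelopes. arXiv:2301.06806, 2023.
- Nemirovski, Yudin. *Problem Complexity and Method Efficiency in Optimization.* 1983.
- Nesterov. *Introductory Lectures on Convex Optimization.* 2004.
- Nichol, Achiam, Schulman. On first-order meta-learning algorithms. arXiv:1803.02999, 2018.
- Paik, Zhou, Telgarsky, Tibshirani. Basic inequalities for first-order optimization with applications to statistical risk analysis. arXiv:2512.24999, 2026.
- Polyak. A general method for solving extremum problems. Soviet Mathematics Doklady, 1967.
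- Sharma. Computational complexity of data-driven configuration for integer programming, clustering, and learning algorithms. arXiv:2611.41887, 2026.
- Wang. Faster to the wrong answer: the price of local updates in federated optimization. arXiv:2611.24057, 2026.

# A Supplementary Proofs

Replacing $F_i$ by $\eta F_i$, we assume $\eta=1$ throughout.

## A.1 Two Inequalities for One User

Let $f$ satisfy Assumptions 1 and 2. We use the standard inequality (Nesterov, 2004, Theorem 2.1.5)

$$f(x)\ge f(y)+\langle\nabla f(y),x-y\rangle+\tfrac12\|\nabla f(x)-\nabla f(y)\|^2. \tag{8}$$

For $s>0$, let $E_s(z)=\min_u\{f(u)+\|u-z\|^2/(4s)\}$. Write $u$ for the minimizer and $h=\nabla f(u)$. For $s=0$, set $u=z$ and $E_0=f$. In both cases,

$$z=u+2sh,\qquad E_s(z)=f(u)+s\|h\|^2\le f(z).$$

Since $f(u)-\inf f\ge\frac12\|h\|^2$, it follows that

$$\tfrac{2s+1}{2}\|h\|^2\le f(z)-\inf f. \tag{9}$$

Run gradient descent from $x_0=\theta$, and write

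$$f_j=f(x_j),\qquad g_j=\nabla f(x_j),\qquad r_j=g_j-h,\qquad R_j=\sum_{i<j}r_i .$$

Then $x_j-u=\theta-z+(2s-j)h-R_j$. Applying Equation 8 to $(u,x_j)$ and to $(x_j,x_{j+1})$ gives

$$f_j\le f(u)+\langle g_j,\theta-z\rangle+\langle h+r_j,(2s-j)h-R_j\rangle-\tfrac12\|r_j\|^2, \tag{10}$$

$$f_j-f_{j+1}\ge\tfrac12\|h+r_j\|^2+\tfrac12\|h+r_{j+1}\|^2. \tag{11}$$

**Lemma 1.** *Let $k\ge0$, and take either (a) $s=k$ and $\lambda_j=\beta_{k,j}/(2k+1)$, or (b) $s=k/2$ and $\lambda_j=1/(k+1)$. Put $m=2s+1$ and $\bar g=\sum_{j=0}^k\lambda_jg_j$. For all $\theta$ and $z$,*

$$f_k\le E_s(z)+\langle\bar g,\theta-z\rangle-\frac m2\|\bar g-h\|^2 .$$

*Proof.* For (b), average Equation 10 over $0\le j\le k$ and use $f_k\le f_j$. The terms $\langle h,r_j\rangle$ cancel, the coefficient of $\|h\|^2$ is $k/2$, and the remaining quadratic term is $-\|\sum_jr_j\|^2/(2(k+1))$.

For (a), let $q_j=m-j$ and $\Lambda_j=\sum_{i\le j}\lambda_i$, with $\Lambda_{-1}=0$. Then

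$$\lambda_j=\frac m{q_jq_{j+1}},\quad \Lambda_j=\frac{j+1}{q_{j+1}}\quad(j<k),\qquad \lambda_k=\frac1{q_k},\quad\Lambda_k=1 .$$

Insert Equations 10 and 11 into the identity

$$f_k=\sum_{j\le k}\lambda_jf_j-\sum_{j<k}\Lambda_j(f_j-f_{j+1}).$$

The coefficient of $\|h\|^2$ is $2k-\sum_jj\lambda_j-\sum_{j<k}\Lambda_j=k$. The coefficient of $\langle h,r_j\rangle$ is $(2k-j)\lambda_j-1-\Lambda_{j-1}=0$ for $j<k$, and $k\lambda_k-\Lambda_{k-1}=0$ for $j=k$. Therefore $f_k\le E_k(z)+\langle\bar g,\theta-z\rangle-\mathcal Q$, where

$$\mathcal Q=\sum_{j<k}\Lambda_j\|r_j\|^2+\tfrac12\|r_k\|^2+\sum_{j\le k}\lambda_j\langle r_j,R_j\rangle .$$

To diagonalize $\mathcal Q$, set $w_j=R_j/q_j$ and $e_j=r_j+w_j$, so that $w_{j+1}=w_j+e_j/q_{j+1}$ for $j<k$. Define the positive numbers

$$A_j=\frac{(j+1)q_j-m/2}{q_{j+1}^2}\quad(j<k),\qquad A_k=\frac12 .$$

For $j<k$,

$$\Lambda_j\|r_j\|^2+\lambda_j\langle r_j,R_j\rangle=A_j\|e_j\|^2+\big(\tfrac m2-j-1\big)\|w_{j+1}\|^2-\big(\tfrac m2-j\big)\|w_j\|^2,$$

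because both sides equal $\big((j+1)\|e_j\|^2+(m-2j-2)\langle e_j,w_j\rangle\big)/q_{j+1}-\|w_j\|^2$. The last two terms telescope to $\frac12\|w_k\|^2$. Adding the terms of $\mathcal Q$ with index $k$ turns this into $\frac12\|e_k\|^2$. Hence $\mathcal Q=\sum_{j\le k}A_j\|e_j\|^2$.

Next, substitute $r_j=e_j-\sum_{i<j}e_i/q_{i+1}$ into $\sum_j\lambda_jr_j$. For $j<k$, the coefficient of $e_j$ is $\lambda_j-(1-\Lambda_j)/q_{j+1}=2A_j/q_j$. For $j=k$ it is $\lambda_k=2A_k/q_k$. Thus

$$\bar g-h=\sum_j\lambda_jr_j=\sum_j\frac{2A_j}{q_j}e_j .$$

The second equality holds for arbitrary $r_j$. Taking scalars $r_j=1$ gives $e_j=m/q_j$, and so $\sum_j4A_j/q_j^2=2/m$. Cauchy–Schwarz now yields $\|\bar g-h\|^2\le(2/m)\mathcal Q$. ∎

**Lemma 2.** *Start gradient descent at $x_0=z$. If $\kappa(\pi)\le s$, then $E_s(z)\le\sum_{j=0}^K\pi_jf_j$.*

*Proof.* By Equation 8,

$$\omega_j:=f_j-f(u)-\langle h,x_j-u\rangle-\tfrac12\|r_j\|^2\ge0 .$$

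Since $\theta=z$, this definition reads

$$f_j-E_s(z)=(s-j)\|h\|^2-\langle h,R_j\rangle+\tfrac12\|r_j\|^2+\omega_j. \tag{12}$$

Substituting into Equation 11 gives $\omega_{j-1}-\omega_j\ge\langle h,r_j\rangle+\|r_j\|^2$.

Let $\Pi_j=\sum_{i\le j}\pi_i$ and $\tau_j=\min\{\Pi_{j-1},1-\Pi_j\}$, with $\Pi_{-1}=0$ and $\tau_{K+1}=0$. Then $\tau_0=0$, $\tau_j\ge0$ and $\tau_{j+1}-\tau_j\le\pi_j$. Consequently,

$$\sum_j\pi_j\omega_j\ge\sum_{j=1}^K\tau_j(\omega_{j-1}-\omega_j)\ge\sum_j\tau_j\big(\langle h,r_j\rangle+\|r_j\|^2\big).$$

Average Equation 12 with weights $\pi$, and use $1-\Pi_j-\tau_j=(1-2p_j)_+$:

$$\sum_j\pi_jf_j-E_s(z)\ge\Big(s-\sum_jj\pi_j\Big)\|h\|^2+\sum_j\Big[\big(\tau_j+\tfrac{\pi_j}2\big)\|r_j\|^2-(1-2p_j)_+\langle h,r_j\rangle\Big].$$

If $p_j\ge\frac12$, the bracket is nonnegative. Otherwise $\tau_j+\pi_j/2=p_j>0$, and the bracket is at least $-(1-2p_j)^2\|h\|^2/(4p_j)$. The right side is therefore at least $(s-\kappa(\pi))\|h\|^2\ge0$. ∎

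## A.2 Convergence of FedGrow

Let $U_s(z)$ be the average of $E_s(z)$ over users. Note that $U_0=F_{IMS}$.

**Lemma 3.** *For any choice of horizons $k_0,\dots,k_{N-1}$ and any $z$, some $n<N$ satisfies*

$$P_{k_n}(\theta^{(n)})\le U_{k_n}(z)+\varepsilon_N(z).$$

*With unit weights, the same holds with $U_{k_n/2}$ in place of $U_{k_n}$.*

*Proof.* Consider one round, with $s$ and $m$ as in Lemma 1. Let $\mathbf g$ and $\mathbf h$ be the user averages of $\bar g$ and $h$. The update is $\theta^+=\theta-\alpha m\mathbf g$, with $\alpha=1/(2\sqrt N)\le\frac12$. Put $e=P_k(\theta)-U_s(z)$. Lemma 1, Equation 9 and Jensen's inequality give

$$\langle\mathbf g,\theta-z\rangle\ge e+\tfrac m2\|\mathbf g-\mathbf h\|^2,\qquad \tfrac m2\|\mathbf h\|^2\le G(z).$$

Using $\|\mathbf g\|^2\le2\|\mathbf g-\mathbf h\|^2+2\|\mathbf h\|^2$, we obtain

$$\|\theta^+-z\|^2\le\|\theta-z\|^2-2\alpha m\,\big(e-2\alpha G(z)\big).$$

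If $e>\varepsilon_N(z)$, the squared distance falls by more than $\|\theta^{(0)}-z\|^2/N$, since $m\ge1$. This cannot happen in all $N$ rounds. ∎

**Proof of Theorem 2.** Lemma 2, averaged over users, gives $U_k(z)\le\hat\ell_k$ for every $k$. In the round supplied by Lemma 3, the selected horizon has $P_k(\theta)-\hat\ell_k\le\varepsilon_N(z)$. That horizon maximizes this difference, so the bound holds for all $k\le K'$. ∎

**Proof of Theorem 1.** Let $\pi^\gamma$ put mass $\gamma$ at $0$ and $1-\gamma$ at $K$. Equation 5 gives

$$\kappa(\pi^\gamma)=K(1-\gamma)+\frac{(1-\gamma)^2}{2\gamma}+(K-1)\frac{(1-2\gamma)_+^2}{4\gamma}. \tag{13}$$

For $0<\gamma\le\frac12$, this equals $\frac{K+1}{4\gamma}-\frac\gamma2$. It is strictly decreasing there and equals $k$ at $\gamma=\gamma_k$ for each $k\ge K$. By Lemma 2,

$$U_K(z)\le F_{IMS}(z)-c_K\operatorname{Gain}(z).$$

The round supplied by Lemma 3 cannot have horizon $0$, because such rounds have $P_0(\theta)>B+\varepsilon\ge U_0(z)+\varepsilon_N(z)$. It therefore has horizon $K$, and Equation 4 follows.

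For unit weights, take $\gamma=\frac12+\frac1{4K}$. Equation 13 gives $\kappa(\pi^\gamma)\le(\frac K2-\frac14)+\frac14=K/2$, and the same argument applies to $U_{K/2}$. ∎

## A.3 Lower Bounds for Every Efficient Algorithm

For a finite convex function $\Phi$, let

$$\operatorname{env}\Phi(\theta)=\min_u\{\Phi(u)+\tfrac12\|u-\theta\|^2\},$$

with minimizer $\operatorname{prox}_\Phi(\theta)$. The envelope is convex with $1$-Lipschitz gradient, and a unit gradient step on it maps $\theta$ to $\operatorname{prox}_\Phi(\theta)$. The following fact is immediate from the definition.

$(*)$ If $\Phi\ge\Phi'$ everywhere, with equality at $\operatorname{prox}_{\Phi'}(\theta)$, then the two functions have the same proximal point and envelope value at $\theta$.

**Step 1: A One-Dimensional Family.** Take $a>0$ and $\rho_0\ge\dots\ge\rho_K\ge0$. Set $a_j=a(1+\rho_j)$, $x_j=\sum_{i<j}a_i$ and $b=x_{K+1}$. Let $\psi$ be the continuous piecewise linear function that vanishes on $[b,\infty)$, has slope $-a_j$ on $[x_j,x_{j+1}]$, and has slope $-a_0$ on $(-\infty,0]$. It is convex, and $\psi(x)\ge a(b-x)_+$.

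The proximal iterates of $\psi$ from $0$ are the points $x_j$, with

$$f_j:=\operatorname{env}\psi(x_j)=\tfrac12a_j^2+\sum_{i>j}a_i^2 .$$

Put $A=ab-(k+\frac12)a^2$. Expanding gives $f_j-A=a^2v_j(\rho)$, where

$$v_j(\rho)=k-j+\tfrac12\rho_j^2+\sum_{i>j}(\rho_i+\rho_i^2)-\sum_{i<j}\rho_i .$$

For a probability vector $\pi$,

$$\langle\pi,v(\rho)\rangle=k-\sum_jj\pi_j+\sum_j\big[p_j\rho_j^2-(1-2p_j)\rho_j\big].$$

The coordinatewise minimizers $\rho_j=(1-2p_j)_+/(2p_j)$ are nonincreasing in $j$. Hence

$$\inf_\rho\langle\pi,v(\rho)\rangle=k-\kappa(\pi). \tag{14}$$

When $\pi_0=0$, this follows by letting $\rho_0\to\infty$.

Equation 14 also proves Equation 7. Since $v_j(\rho)$ decreases in $j$, moving all mass on $\{0,\dots,K-1\}$ to $0$ cannot increase $\kappa$. For $\ell=(B,\dots,B,B')$, this move leaves $\langle\pi,\ell\rangle$ unchanged. It therefore suffices to consider $\pi^\gamma$, and the smallest feasible $\gamma$ is $\gamma_k$ by Equation 13.

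**Step 2: Matching the Target Curve.** We claim that some $(a,\rho)$ satisfies

$$f_j-A<\ell_j-t\qquad\text{for all }j\le K. \tag{15}$$

Let $\mathcal C$ consist of the vectors that are coordinatewise at least $a^2v(\rho)$ for some $(a,\rho)$. Each $v_j$ is convex, so $\mathcal C$ is convex and closed under positive scaling. If the claim fails, $\mathcal C$ is disjoint from the open set $\{w:w_j<\ell_j-t\ \forall j\}$. Separation then gives a probability vector $\pi$ with

$$\inf_{w\in\mathcal C}\langle\pi,w\rangle\ge\langle\pi,\ell\rangle-t .$$

By scaling, this finite infimum is $0$. Equation 14 gives $\kappa(\pi)\le k$, so $\hat\ell_k\le\langle\pi,\ell\rangle\le t$, a contradiction.

The inequalities in Equation 15 are strict. We may thus choose rational $a$, $\rho$, $c$ and $\delta>0$ with

$$c+A>t,\qquad c+f_j+\delta\le\ell_j\quad(j\le K). \tag{16}$$

**Step 3: A Slow Pair of Users.** Put $X=(k+1)a_0+2|A|/a$, $C=\psi(-X)$, and

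$$\psi_0(x)=\max\{a(b-x)_+,\ \psi(x)-C\}.$$

Then $\psi-C\le\psi_0\le\psi$ and $\psi_0\ge0$. We claim that the users $\operatorname{env}\psi_0(\sigma x)$, $\sigma=\pm1$, have average loss at least $A$ after $k$ steps from any $x$.

Suppose $|x|\le X$. On $[-X,\infty)$, the function $\psi_0$ equals the hinge $a(b-\cdot)_+$, whose proximal steps move right by at most $a$. The envelope of the hinge at $x'$ is at least $a(b-x')-a^2/2$. By $(*)$, user $\sigma$ has loss at least $a(b-\sigma x-ka)-a^2/2$ after $k$ steps. These two bounds average to $A$.

Suppose $|x|>X$. Every step has length at most $a_0$, so the user with $\sigma x<-X$ has loss at least $a(X-(k+1)a_0)=2|A|$. The other user's loss is nonnegative. This proves the claim.

**Step 4: Hiding a Good Model.** Let $W\ge0$ and $Z$ be convex functions on $\mathbb R^d$, where $Z$ is Lipschitz with $(K+1)\operatorname{Lip}(Z)^2\le\delta$. Define

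$$F_\sigma=c+\operatorname{env}\Phi_\sigma,\qquad \Phi_\sigma(x,y)=\max\{\psi_0(\sigma x)+W(y),\ \psi(\sigma x)+Z(y)\}.$$

These losses satisfy Assumptions 1 and 2, are at least $c$, and have two further properties.

**(i)** *If $Z(y_0)=\delta$ and $W$ vanishes at the first $K+1$ proximal iterates of $Z$ from $y_0$, then $z=(0,y_0)$ has $P_j(z)\le\ell_j$ for $j\le K$.*

Each proximal step lowers $Z$ by at most $\operatorname{Lip}(Z)^2$, so $0\le Z\le\delta$ at these iterates. The second branch of $\Phi_\sigma$ therefore attains the maximum there. By $(*)$, fine-tuning follows that separable branch. Hence $P_j(z)\le c+f_j+\delta\le\ell_j$.

**(ii)** *If $\operatorname{prox}_W(\Omega)\subseteq\Omega$ and $Z\le W-C$ on a set $\Omega$, then on $\mathbb R\times\Omega$,*

$$F_\sigma(x,y)=c+\operatorname{env}\psi_0(\sigma x)+\operatorname{env}W(y)\qquad\text{and}\qquad P_k>t. \tag{17}$$

The first branch attains the maximum on $\mathbb R\times\Omega$, and its proximal map preserves this set. Now apply $(*)$, Step 3 and Equation 16.

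**Proof of Theorem 3(a).** Choose $\mu>0$ with $(K+1)\mu^2\le\delta$, and let $D=2(C+\delta)/\mu$. Draw $\xi$ uniformly from $\{\pm d^{-1/2}\}^d$ and set

$$W(y)=\mu(\|y\|-D)_+,\qquad Z(y)=\delta+\mu(\langle\xi,y\rangle-D).$$

From $y_0=D\xi$, the proximal iterates of $Z$ are $(D-j\mu)\xi$. Since $D\ge(K+1)\mu$, property (i) applies. Moreover, $G(z)+\|z\|^2\le\ell_0-c+D^2$, which does not depend on $d$.

Let $\Omega=\{y:\langle\xi,y\rangle<\frac12\max(\|y\|,D)\}$. This set is open and star-shaped about $0$. The map $\operatorname{prox}_W$ shrinks radially, so it preserves $\Omega$. On $\Omega$ we have $Z\le W+\delta-\mu D/2=W-C$, so property (ii) applies.

Run the algorithm on the reference losses given everywhere by the formula in Equation 17. They do not depend on $\xi$, so neither do the queries or the output. By Hoeffding's inequality, any fixed $y$ lies outside $\Omega$ with probability at most $e^{-d/8}$. With probability at least $1-(Q+1)e^{-d/8}$, all queries and the output therefore lie in $\mathbb R\times\Omega$. On this event, the run on the true losses is identical, by induction on the queries, and its output has $P_k>t$. Averaging over $\xi$ gives one fixed instance with the stated probability. ∎

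**Proof of Theorem 3(b).** Deciding whether a graph on $d$ vertices has a cut with at least $\nu\ge1$ edges is NP-complete (Garey et al., 1976). Let

$$T(y)=\sum_{\{i,j\}\text{ an edge}}|y_i-y_j| .$$

This convex function is $d$-Lipschitz in the $1$-norm, and hence $d^2$-Lipschitz in the Euclidean norm. Fix a rational $\mu_0>0$ with $(K+1)\mu_0^2\le\delta$. Put $\mu=\mu_0/d^2$, $D=(C+\delta)/\mu$, and

$$W(y)=\mu d\sum_i\operatorname{dist}(y_i,[0,D]),\qquad Z(y)=\delta+\mu\,(T(y)-D\nu).$$

Suppose some cut has $\nu'\ge\nu$ edges. Let $y_0$ be $D\nu/\nu'$ times the indicator of one side, so that $Z(y_0)=\delta$. The proximal iterates of $Z$ stay in $[0,D]^d$, because clipping to this cube increases neither $T$ nor the distance to a point of the cube. Property (i) applies.

Suppose every cut has at most $\nu-1$ edges. By convexity, $T\le D(\nu-1)$ on the cube. Clipping then gives $Z\le W+\delta-\mu D=W-C$ everywhere. Property (ii) applies with $\Omega=\mathbb R^d$.

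The construction has polynomial size. Each value and gradient of $F_\sigma$ at a rational point is obtained from a rational convex quadratic program, which can be solved exactly in polynomial time (Kozlov et al., 1979). Since $k$ is fixed, $P_k$ can also be evaluated in polynomial time. Finding a model with $P_k\le t$ whenever the target curve is feasible is thus NP-hard as well. ∎

## A.4 Lower Bound for Fixed Schedules

**Proof of Theorem 4.** Let $H(r)$ equal $0$ for $r\le0$, $r^2/2$ for $0\le r\le1$, and $r-\frac12$ for $r\ge1$. Write $\theta=(x,y,w)$ and $Y=y/\sqrt K$. For $\sigma=\pm1$, define

$$F_\sigma(\theta)=\tfrac12H(\sigma x+Y)+\tfrac12\big(1-\tfrac1K\big)H(K-Y)+V_\sigma(w),$$

where $V_{+}(w)=w^2/2$ and $V_{-}(w)=H(4\sqrt K+1-w)$. The $(x,y)$ part has smoothness constant at most $\frac12+\frac1K\le1$, so both assumptions hold.

Take $z=(0,K^{3/2},0)$. Direct evaluation gives $F_{IMS}(z)=K/2+2\sqrt K$. The $(x,y)$ part of each loss starts at $K/2-1/4$ and vanishes at a point at distance $K$. By Lemma 1(a) with $\theta=z$, it is at most $K/4$ after $K$ steps. The $w$ part does not increase, so $\operatorname{Gain}(z)\ge(K-1)/4$.

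A local step with rate $\eta_j\le1$ changes $Y$ by at most $\eta_j/(2K)$, and changes $\sigma x+Y$ by at most $\eta_j$. In particular, fine-tuning changes $Y$ by at most $\frac12$. Any model with $Y\le4\sqrt K+2$ therefore has

$$F_{RP}(\theta)\ge\tfrac12\big(1-\tfrac1K\big)\big(K-4\sqrt K-3\big)\ge F_{IMS}(z)-4\sqrt K-2. \tag{18}$$

Let $S=\sum_j\eta_j$ be the total of the schedule.

*Case $S<4\sqrt K$.* Iterates from the origin keep $x=0$ by symmetry. If $Y\ge S+1$, then $H'(\sigma x+Y)=1$ throughout the round for both users, so $Y$ decreases. Otherwise $Y$ increases by at most $S/(2K)\le1$. Hence $Y\le S+2$ at every iterate.

At a fixed point, stationarity in $x$ says that $\sum_j\eta_jH'(\sigma x_j+Y_j)$, taken along each user's local path, is the same for both users. Stationarity in $y$ bounds this common value by $(1-1/K)S<S$. Each user's argument $\sigma x_j+Y_j$ is therefore below $1$ at some step. Thus $\sigma x+Y<S+1$ for both signs, and $Y<S+1$. In both situations Equation 18 applies.

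*Case $S\ge4\sqrt K$.* From any $w\ge0$, user $+$ ends the round at a nonnegative value. User $-$ never moves left and has derivative $-1$ while $w\le4\sqrt K$, so it ends at $4\sqrt K$ or beyond. The new average is at least $2\sqrt K$. No fixed point has $w<0$, since both users would move right. Every fixed point, and every iterate after the origin, thus has $w\ge2\sqrt K$ and

$$F_{IMS}(\theta)\ge w^2/4\ge K .$$

The origin itself satisfies Equation 18. ∎
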